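# OPTIMAL CONVERGENCE BALLS FOR NEWTON'S METHOD OVER THE COMPLEX FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method in complex Banach spaces under the radial and center majorant conditions of Argyros and Ren, assumed on a ball of radius $\alpha$. Our convergence radius is never smaller than theirs, and the radial condition may be omitted. For concave majorants, and for a class of power series majorants, the radius and the error bounds are optimal over all complex Banach spaces. For a center-Lipschitz constant $L_0$ with $L_0\alpha\ge1.005$ and any Lipschitz constant $L\ge L_0$, the known radius $2/(2L_0+L)$ becomes $2/(3L_0)$, which is impossible over the reals if $L>L_0$. For one complex equation the exact radius is $\sqrt{\alpha^2+2\alpha/L_0}-\alpha$, provided that $L_0\alpha\ge2$, or that $L=L_0$ and $L_0\alpha>2/3$.

*2020 Mathematics Subject Classification*: 65J15, 65H05, 47J25, 30C80.

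*Key words and phrases*: Newton's method, complex Banach space, ball convergence, optimal radius, majorant conditions.

## 1. Introduction

Consider the equation
$$F(x)=0,\tag{1.1}$$
where $F$ is a Fréchet-differentiable map from an open subset of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. Let $x^\star$ be a solution at which $F'$ is invertible. The open ball $U(x^\star,r)$ is a *convergence ball* for Newton's method
$$x_{n+1}=N(x_n),\qquad N(x)=x-F'(x)^{-1}F(x),\tag{1.2}$$
if the iterates exist and tend to $x^\star$ for every $x_0\in U(x^\star,r)$. We ask for the largest $r$ that is guaranteed by given bounds on $F'$ in a ball $U(x^\star,\alpha)$.

If $F'(x^\star)^{-1}F'$ has Lipschitz constant $L$, one may take $r=2/(3L)$, by Rheinboldt [10] and Traub and Woźniakowski [14]. Wang [15] and Ferreira [7], [8] extended this to general majorants. Their radii are optimal, the extremal examples being real odd functions with a Newton cycle of period two. Tight error bounds for real functions of one variable are also studied in [12].

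Argyros [1], [2] brought in a second bound, centered at $x^\star$. With a center-Lipschitz constant $L_0\le L$ it gives $r=2/(2L_0+L)$. Argyros and Ren [4, Theorem 2.1] treated two general majorants, and their theorem is our starting point. Later work, such as [3], lowers $L$ by computing it on a restricted domain.

The arguments in [1]–[4], [7], [8] and [15] make no distinction between real and complex scalars. Over $\mathbb C$, however, a Fréchet-differentiable map is holomorphic, and the real extremal examples are in general unavailable. We show that the hypotheses of [4] then give more:

(a) For arbitrary majorants we obtain quadratic convergence in a ball at least as large as that of [4], and the optimal uniqueness ball (Theorem 2.1). Remark 2.6 says when the gain is strict.

(b) For concave majorants, and for power series center majorants subject to a compatibility condition, the radius and all the error bounds are attained in finite-dimensional $\ell^1$ spaces (Theorem 2.1).

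(c) If $L_0\alpha\ge q_0\approx1.005$, the optimal radius is $2/(3L_0)$ for every $L\ge L_0$ (Proposition 2.5). For $L>L_0$, no theorem that covers real spaces can deduce this radius from the same constants (Example 4.1).

(d) For $\mathcal X=\mathbb C$ the optimal radius is $\sqrt{\alpha^2+2\alpha/L_0}-\alpha$ if $L_0\alpha\ge2$, and also if $L=L_0$ and $L_0\alpha>2/3$ (Theorem 3.1).

The radius in (d) exceeds the classical one even when $L=L_0$, and it tends to $1/L_0$ as $\alpha\to\infty$. It cannot come from a decreasing majorizing sequence, because the first step may multiply the error by a large factor. Instead we construct an invariant disc that is in general not centered at $x^\star$. It is modeled on the Möbius conjugacy for quadratic polynomials, due to Schröder and Cayley (see [5]).

Our results apply to a real equation only if it has a holomorphic extension satisfying the hypotheses. We use standard facts on holomorphic functions and maps from [13] and [9].

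## 2. Ball convergence in complex Banach spaces

Fix $0<\alpha<\infty$ and continuous nondecreasing functions $\omega_0,\omega:[0,\alpha)\to[0,\infty)$ vanishing at $0$. In the notation of [4], $\omega_0=f_0'-f_0'(0)$ and $\omega=f'-f'(0)$. The two majorant conditions require, for all $x\in U(x^\star,\alpha)$ and $\theta\in[0,1]$:

(H1) $\ \|F'(x^\star)^{-1}(F'(x)-F'(x^\star+\theta(x-x^\star)))\|\le\omega(\|x-x^\star\|)-\omega(\theta\|x-x^\star\|)$;

(H2) $\ \|F'(x^\star)^{-1}(F'(x)-F'(x^\star))\|\le\omega_0(\|x-x^\star\|)$.

We always assume (H2), whereas (H1) may be imposed or omitted.

Write $\Delta_t=\{z\in\mathbb C:|z|<t\}$. Let $\mathcal A$ be the set of holomorphic functions $g:\Delta_\alpha\to\mathbb C$ such that $|g(z)|\le\omega_0(|z|)$ and, if (H1) is imposed,
$$|g(z)-g(\theta z)|\le\omega(|z|)-\omega(\theta|z|)\qquad(0\le\theta\le1).$$
For $0\le t<\alpha$ put
$$E_0(t)=\sup_{g\in\mathcal A}|g(t)|,\qquad E_1(t)=\sup_{g\in\mathcal A}\Big|\int_0^tg\Big|,\qquad E_2(t)=\sup_{g\in\mathcal A}\Big|tg(t)-\int_0^tg\Big|.$$
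Finally, define
$$\varrho=\sup\{t\in(0,\alpha):E_0(t)+E_2(t)/t<1\},\qquad \lambda=\sup\{t\in(0,\alpha):E_1(t)<t\},$$
$$\varphi(t)=\frac{E_2(t)}{1-E_0(t)}\qquad(0\le t<\varrho).$$

**THEOREM 2.1.** *Let $\mathcal X,\mathcal Y$ be complex Banach spaces, and let $F:U(x^\star,\alpha)\to\mathcal Y$ be Fréchet-differentiable, with $F(x^\star)=0$ and $F'(x^\star)$ invertible. Assume* (H2), *with or without* (H1).

(i) *If $t_0=\|x_0-x^\star\|<\varrho$, then the sequence* (1.2) *is well defined and stays in $U(x^\star,\varrho)$. With $t_{n+1}=\varphi(t_n)$,*
$$\|x_n-x^\star\|\le t_n\le\varrho\,(t_0/\varrho)^{2^n}\qquad(n\ge0).\tag{2.1}$$

(ii) *The point $x^\star$ is the only zero of $F$ in $U(x^\star,\lambda)$. If $\lambda<\alpha$, some function satisfying the hypotheses has another zero at distance $\lambda$ from $x^\star$.*

(iii) *Suppose that one of the following holds:*

- (P) *$\omega_0$ is the sum of a power series with nonnegative coefficients. If* (H1) *is imposed, then for $d=\omega-\omega_0$ and each $\theta\in[0,1]$ the function $t\mapsto d(t)-d(\theta t)$ is nondecreasing.*
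- (C) *$\omega_0$ is concave, and so is $\omega$ if* (H1) *is imposed.*

*Then for every $t_0<\varrho$ and every $n$ there are an operator satisfying the hypotheses and a starting point with $\|x_k-x^\star\|=t_k$ for all $k\le n$. If $\varrho<\alpha$, some operator satisfying the hypotheses on $\mathbb C^3$, with the $\ell^1$ norm, has a Newton cycle of period three on the sphere $\|x-x^\star\|=\varrho$. Thus $\varrho$ is the optimal radius.*

In the proofs we replace $F$ by $F'(x^\star)^{-1}F(x^\star+\cdot)$, so that $x^\star=0$ and $F'(0)=I$. The theorem rests on two lemmas.

**LEMMA 2.2.** *The suprema defining $E_0,E_1,E_2$ are attained and are continuous in $t$. The functions $E_0(t)/t$, $E_1(t)/t^2$ and $E_2(t)/t^2$ are nondecreasing. If $\|x\|=t<\alpha$, then*
$$\|F'(x)-I\|\le E_0(t),\qquad\|F(x)-x\|\le E_1(t),\qquad\|F'(x)x-F(x)\|\le E_2(t).\tag{2.2}$$

*Proof.* By Montel's theorem, $\mathcal A$ is compact for locally uniform convergence. This gives the first assertion.

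The class $\mathcal A$ is invariant under rotations of the variable. Hence the three quotients are the largest values, over $g\in\mathcal A$ and $|z|=t$, of the moduli of the holomorphic functions
$$\frac{g(z)}z,\qquad \frac1{z^2}\int_0^zg,\qquad \frac1{z^2}\Big(zg(z)-\int_0^zg\Big).$$
They are nondecreasing by the maximum principle.

Write $x=tu$ with $\|u\|=1$. For a unit vector $v$ and a functional $\ell$ of norm one, the function $g(z)=\ell((F'(zu)-I)v)$ belongs to $\mathcal A$. This proves the first bound in (2.2). For $v=u$ we have
$$\ell(F(x)-x)=\int_0^tg,\qquad \ell(F'(x)x-F(x))=tg(t)-\int_0^tg,$$
and the other two bounds follow from the Hahn–Banach theorem. ∎

The extremal functions for $E_0$ and $E_2$ need not coincide. The next lemma lets them act in different coordinates of a single operator.

**LEMMA 2.3.** *Assume* (P). *Let $p\ge3$, and give $\mathbb C^p$ the $\ell^1$ norm, with standard basis $u_j$ indexed modulo $p$. For any $g_0,\dots,g_{p-1}\in\mathcal A$ there is an operator $F$ on $U(0,\alpha)\subset\mathbb C^p$ that satisfies the hypotheses of Theorem 2.1 with $x^\star=0$ and has*
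$$N(tu_j)=\frac{tg_j(t)-\int_0^tg_j}{1-\omega_0(t)}\,u_{j+1}\qquad(0\le t<\alpha,\ \omega_0(t)<1).\tag{2.3}$$

*Proof.* Extend $\omega_0$ to $\Delta_\alpha$ by its power series and put $W(z)=\int_0^z\omega_0$. For $x=\sum z_ju_j$ define
$$F(x)=x+\sum_j\Big(\int_0^{z_j}g_j-W(z_j+z_{j+1})+W(z_j)+W(z_{j+1})\Big)u_{j+1}.$$
Then $F(0)=0$, and $A(x)=F'(x)-I$ is given by
$$A(x)u_j=\big[g_j(z_j)-\omega_0(z_j+z_{j+1})+\omega_0(z_j)\big]u_{j+1}-\big[\omega_0(z_j+z_{j-1})-\omega_0(z_j)\big]u_j.\tag{2.4}$$
In particular $A(0)=0$.

Fix $\theta\in[0,1]$, and put $\psi(z)=\omega_0(z)-\omega_0(\theta z)$ and $s_j=|z_j|$. The coefficients of $\psi$ are nonnegative, so
$$|\psi(z_j+z_{j\pm1})-\psi(z_j)|\le\psi(s_j+s_{j\pm1})-\psi(s_j).$$
The function $\psi$ is convex and nondecreasing on $[0,\alpha)$, and the indices $j-1,j,j+1$ are distinct. The two right-hand sides therefore add up to at most $\psi(\|x\|)-\psi(s_j)$. Thus
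$$\|(A(x)-A(\theta x))u_j\|\le|g_j(z_j)-g_j(\theta z_j)|+\psi(\|x\|)-\psi(s_j).\tag{2.5}$$
The norm of an operator on $\ell^1$ is the largest norm of a column. Taking $\theta=0$ gives (H2). If (H1) is imposed, the right side of (2.5) is at most
$$\psi(\|x\|)+d(s_j)-d(\theta s_j)\le\omega(\|x\|)-\omega(\theta\|x\|),$$
so (H1) holds as well.

At $x=tu_j$ the definition of $F$ and (2.4) give
$$F'(x)x-F(x)=\Big(tg_j(t)-\int_0^tg_j\Big)u_{j+1},\qquad F'(x)u_{j+1}=(1-\omega_0(t))u_{j+1}.$$
By (H2), $F'(x)$ is invertible, and (2.3) follows. ∎

*Proof of Theorem 2.1.* (i) Lemma 2.2 shows that $\varrho>0$, that $\varphi(t)<t$ on $(0,\varrho)$, and that $\varphi(t)/t^2$ is nondecreasing there. For $0<t\le s<\varrho$ we get $\varphi(t)/t^2\le\varphi(s)/s^2<1/s$. Hence $\varphi(t)\le t^2/\varrho$.

If $\|x\|<\varrho$, then $F'(x)$ is invertible by (2.2) and the Banach lemma, and
$$\|N(x)\|=\|F'(x)^{-1}(F'(x)x-F(x))\|\le\varphi(\|x\|).$$
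Since $\varphi$ is nondecreasing, (2.1) follows by induction.

(ii) If $0<\|x\|=t<\lambda$, then $\|F(x)\|\ge t-E_1(t)>0$. If $\lambda<\alpha$, then $E_1(\lambda)=\lambda$ by continuity. The class $\mathcal A$ is invariant under multiplication by unimodular constants, so some $g\in\mathcal A$ has $\int_0^\lambda g=\lambda$. The function $z-\int_0^zg$ is the required example.

(iii) Assume (P). Then $d(t)-d(\theta t)\ge0$, so $\omega_0\in\mathcal A$ and $E_0=\omega_0$. Take $p=\max\{3,n\}$, and for $0\le j<p$ choose $g_j\in\mathcal A$ with
$$t_jg_j(t_j)-\int_0^{t_j}g_j=E_2(t_j).$$
By (2.3), the sequence starting at $t_0u_0$ satisfies $x_k=t_ku_k$ for $k\le n$.

If $\varrho<\alpha$, continuity gives $\omega_0(\varrho)+E_2(\varrho)/\varrho=1$. In particular $\omega_0\not\equiv0$, and testing with $g=\omega_0$ shows that $E_2(\varrho)>0$. Thus $\omega_0(\varrho)<1$. Take $p=3$ and choose each $g_j$ as above, with $\varrho$ in place of $t_j$. Then $N(\varrho u_j)=\varrho u_{j+1}$ for all $j$.

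Now assume (C), and let $L_0=\lim_{t\uparrow\alpha}\omega_0(t)/t$. By the maximum principle, $|g(z)|\le L_0|z|$ for all $g\in\mathcal A$. If (H1) is imposed, we also have $|g'(z)|\le\omega'_-(|z|)$ for $z\ne0$, where $\omega'_-$ is the left derivative. Hence $|g'|\le L:=\lim_{t\uparrow\alpha}\omega'_-(t)$, and in this case we replace $L_0$ by $\min\{L_0,L\}$.

Conversely, concavity gives $L_0t\le\omega_0(t)$ and $L(t-\theta t)\le\omega(t)-\omega(\theta t)$. The linear majorants $L_0t$ and $Lt$ therefore define the same class $\mathcal A$. They satisfy (P), and the examples built for them satisfy the original hypotheses. ∎

To make the radius explicit we estimate $E_2$ with a positive kernel. This device is familiar from Rogosinski's work on sections of bounded power series [11]. Put
$$\chi(t)=\frac{1-t}{1+t},\qquad J(\tau)=\int_0^1\sigma\,\frac{\chi(\sigma\tau)}{\chi(\tau)}\,d\sigma=\frac{1+\tau}{1-\tau}\Big(\frac2\tau-\frac12-\frac{2\ln(1+\tau)}{\tau^2}\Big).$$
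Since $(\ln\chi)'(t)=-2/(1-t^2)$, the function $J$ increases strictly from $1/2$ to $\infty$ on $(0,1)$. Let $\tau_0\approx0.6636$ be the root of $J(\tau)=1$, and put $q_0=2/(3\tau_0)\approx1.0046$. The only numerical fact needed in the proofs is $\tau_0>5/8$, which follows from $J(5/8)<0.93$.

**LEMMA 2.4.** *For $b$ holomorphic in $\Delta_1$, let*
$$Tb(\xi)=2b(\xi)-2\int_0^1\sigma b(\sigma\xi)\,d\sigma.$$
*If $|b|\le1$, then $|Tb(\xi)|\le1$ for $|\xi|\le\tau_0$. For each $\tau\in(\tau_0,1)$ there is such a $b$ with $|Tb(\tau)|>1$.*

*Proof.* By rotation, let $\xi=\tau\in(0,\tau_0]$. The Poisson kernel can be written as
$$P_t(\phi)=\chi(t)\Big(1-\frac{4t}{(1+t)^2}\cos^2\frac\phi2\Big)^{-1},$$
so $P_t/\chi(t)$ is nondecreasing in $t$. It follows that
$$2P_\tau-2\int_0^1\sigma P_{\sigma\tau}\,d\sigma\ge2P_\tau\,(1-J(\tau))\ge0.$$
The kernel on the left has mean value one and represents $Tb(\tau)$ in terms of the boundary values of $b$. Hence $|Tb(\tau)|\le1$.

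For $\tau>\tau_0$ take $b_c(\xi)=(c+\xi)/(1+c\xi)$. As $c\uparrow1$,
$$\frac{1-Tb_c(\tau)}{1-c}\to T\chi(\tau)=2\chi(\tau)(1-J(\tau))<0.\qquad∎$$

**PROPOSITION 2.5.** *For arbitrary majorants,*
$$E_2(t)\le\frac{\omega_0(s)}{2s}\,t^2\qquad(0<s<\alpha,\ 0\le t\le\tau_0s).\tag{2.6}$$
*Now let $\omega_0(t)=L_0t$, and either omit* (H1) *or take $\omega(t)=Lt$ with $L\ge L_0$. If $L_0\alpha\ge q_0$, then the optimal radius and error function are*
$$\varrho=\frac2{3L_0},\qquad\varphi(t)=\frac{L_0t^2}{2(1-L_0t)}.\tag{2.7}$$
*If* (H1) *is omitted and $2/3<L_0\alpha<q_0$, the optimal radius is smaller than $2/(3L_0)$.*

*Proof.* By the Schwarz lemma, each $g\in\mathcal A$ has the form $g(z)=s^{-1}\omega_0(s)\,z\,b(z/s)$ on $\Delta_s$, with $|b|\le1$. Then
$$tg(t)-\int_0^tg=\frac{\omega_0(s)}{2s}\,t^2\,Tb(t/s),$$
and Lemma 2.4 gives (2.6).

In the linear case the same computation applies with $s=\alpha$. Since $L_0z\in\mathcal A$, we get $E_0(t)=L_0t$, and $E_2(t)=L_0t^2/2$ for $t\le\tau_0\alpha$. If $L_0\alpha\ge q_0$, this range contains $2/(3L_0)$, and (2.7) follows.

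Under the assumptions of the last assertion, $t=2/(3L_0)$ lies in $(\tau_0\alpha,\alpha)$. Lemma 2.4 then gives $E_2(t)>L_0t^2/2$, so $\varrho<t$. In each case $\varrho$ is optimal by Theorem 2.1(iii). ∎

**REMARK 2.6.** We read the radius of [4, Theorem 2.1] from inequality (2.6) of that paper, with the most favorable value $f_0'(0)=-1$. It is
$$\delta=\sup\{t\in(0,\alpha):\omega_0(t)+\bar E(t)/t<1\},\qquad \bar E(t)=\int_0^t(\omega(t)-\omega(s))\,ds.$$
Under (H1) and (H2) we have $E_0\le\omega_0$ and $E_2\le\bar E$. Hence $\varrho\ge\delta$.

*If $\delta<\alpha$ and $\omega_0<\omega$ at some point of $[0,\delta]$, then $\varrho>\delta$.* Indeed, suppose that $E_2(\delta)=\bar E(\delta)$. Then some $g\in\mathcal A$ has $\operatorname{Re}(g(\delta)-g(s))=\omega(\delta)-\omega(s)$ for all $s\in[0,\delta]$. So $\operatorname{Re}g=\omega$ on $[0,\delta]$, contrary to $|g|\le\omega_0$. Thus $E_0(\delta)+E_2(\delta)/\delta<1$, and continuity gives the claim.

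Uniqueness in all of $U(x^\star,\alpha)$, as stated in [4, Theorem 2.1], needs a restriction: consider $z-z^2/2$ with $\alpha>2$. Theorem 2.1(ii) gives the exact one for complex spaces.

## 3. Ball convergence in the complex plane

The cycle in Theorem 2.1 uses three coordinates. For a single equation the radius (2.7) can be exceeded.

**THEOREM 3.1.** *Let $F$ be holomorphic in the disc $U(x^\star,\alpha)\subset\mathbb C$, with a simple zero at $x^\star$, and let* (H2) *hold with $\omega_0(t)=L_0t$. Suppose that either*

(A) *$L_0\alpha\ge2$, or*

(B) *$L_0\alpha>2/3$ and* (H1) *holds with $\omega(t)=L_0t$.*

*Put*
$$r=\sqrt{\alpha^2+2\alpha/L_0}-\alpha.\tag{3.1}$$
*Then for $|x_0-x^\star|<r$ the sequence* (1.2) *is well defined, stays in $U(x^\star,\alpha)$, and satisfies*
$$|x_n-x^\star|\le\alpha\Big(\frac{|x_0-x^\star|}r\Big)^{2^n}\qquad(n\ge1).\tag{3.2}$$
*The radius $r$ is optimal. For every $t$ with $r<t<\min\{\alpha,1/L_0\}$ there is a polynomial satisfying* (H1) *and* (H2), *with both majorants linear of slope $L_0$, whose Newton sequence from $x^\star+t$ converges to another zero.*

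If $L_0\alpha\le2/3$ and (H1) holds with $\omega(t)=L_0t$, the whole disc is a convergence ball by Remark 2.6. The case $L=L_0$ is thus settled for every $\alpha$.

We first fix the notation for the proof. Passing to $L_0F(x^\star+z/L_0)/F'(x^\star)$, we may assume that $x^\star=0$, $F'(0)=1$ and $L_0=1$. Then
$$F'(z)=1-zm(z),\qquad m\text{ holomorphic and }|m|\le1\text{ in }\Delta_\alpha.$$
After conjugating $F$ by a rotation we have $a:=m(0)\in[0,1]$. Put
$$\varepsilon=1-a,\qquad\tau=\frac r\alpha,\qquad\kappa=\frac2\alpha,\qquad K=1+\kappa+\varepsilon.$$
The equation $r^2+2\alpha r=2\alpha$ gives
$$2/r=2+\tau,\qquad1+\kappa=(1+\tau)^2.\tag{3.3}$$
In both cases $r<1$ and $\tau<1$. In case (A), $\kappa\le1$ and $\tau\le\sqrt2-1<5/12$.

Define
$$\mu(z)=2\int_0^1\sigma m(\sigma z)\,d\sigma,\qquad M(z)=2m(z)-\mu(z).$$
Then $|\mu|\le1$, $\mu(0)=M(0)=a$, and
$$F(z)=z-\frac{z^2\mu(z)}2,\qquad N(z)=-\frac{z^2M(z)}{2(1-zm(z))}.$$
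For $z\ne0$ we write $w=2/z$ and omit the argument of $m,\mu,M$. We have $F'(z)=1-2m/w$. If $F'(z)\ne0$ and $M\ne0$, then
$$\frac2{N(z)}=\frac{w(2m-w)}M=\mu-\frac{(w-\mu)(w-M)}M.\tag{3.4}$$

In case (B), letting $\theta\uparrow1$ in (H1) shows that $h=-F''$ satisfies $|h|\le1$. Also $h(0)=a$, and Taylor's formula gives
$$\mu(z)=2\int_0^1(1-\sigma)h(\sigma z)\,d\sigma,\qquad M(z)=2\int_0^1\sigma h(\sigma z)\,d\sigma.\tag{3.5}$$
So in this case $|M|\le1$ in all of $\Delta_\alpha$.

We need two consequences of the Schwarz–Pick lemma. If $b$ is holomorphic in $\Delta_1$, $|b|\le1$, and $|\xi|\le s<1$, then
$$|b(\xi)-b(0)|\le\frac{2s}{1-s}\min\{1-|b(0)|,\,1-|b(\xi)|\},\tag{3.6}$$
$$1-|b(\xi)|\ge\chi(s)\,(1-|b(0)|).\tag{3.7}$$
Indeed, if $b_1,b_2$ denote the two values in either order, then
$$|b_1-b_2|\le s|1-\bar b_1b_2|\le s(1-|b_1|^2)+s|b_1-b_2|.$$
This gives (3.6), and (3.7) follows from (3.6) by the triangle inequality.

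Finally, let
$$\zeta(z)=\frac{Kz}{2-az},\qquad\Omega=\{z:|\zeta(z)|<1\}=\{0\}\cup\{z\ne0:|w-a|>K\}.$$
The map $\zeta$ takes the disc $\Omega$ conformally onto $\Delta_1$, with inverse $z=2\zeta/(K+a\zeta)$. Since $K-a\ge\kappa$,
$$|z|\le\alpha|\zeta(z)|\qquad(z\in\Omega).\tag{3.8}$$
In particular $\Omega\subset\Delta_\alpha$.

**LEMMA 3.2.** *The derivative $F'$ has no zeros in $\Omega$, and $N(\Omega)\subset\Omega$.*

*Proof.* Let $z\in\Omega\setminus\{0\}$ and put $\eta=|w||\mu-a|/K$. We claim that
$$2|w|(|\mu-a|+|M-a|)\le K^2-a^2,\qquad \eta\le\tfrac23\kappa,\qquad|M|\le K-\tfrac13\kappa.\tag{3.9}$$
If $\varepsilon=0$, then $m\equiv1$ and the claim is clear. Let $\varepsilon>0$, and put
$$v=K-a=\kappa+2\varepsilon,\qquad s=\kappa/v<1,\qquad \xi=z/\alpha.$$
Then $|w||\xi|=\kappa$ and $|w|>v$, so $|\xi|<s$.

Write $m(z)=a+\sum_{k\ge1}c_k\xi^k$. By Parseval's identity, $\sum|c_k|^2\le1-a^2\le2\varepsilon$. The corresponding coefficients of $\mu$ and $M$ are $\frac2{k+2}c_k$ and $\frac{2k+2}{k+2}c_k$, and the two factors add up to $2$. Since $1-s^2=4\varepsilon(\kappa+\varepsilon)/v^2$, the Cauchy–Schwarz inequality gives
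$$2|w|(|\mu-a|+|M-a|)\le4\kappa\sum_{k\ge1}|c_k|s^{k-1}\le4\kappa\sqrt{\frac{2\varepsilon}{1-s^2}}\le2v\sqrt{2\kappa}\le v(2+\kappa).$$
As $K+a=2+\kappa$, this is the first inequality in (3.9).

Next, by (3.6),
$$|\mu-a|\le2\int_0^1\sigma\,\frac{2\varepsilon\sigma|\xi|}{1-s}\,d\sigma=\tfrac23v|\xi|.$$
Hence $|\mu-a|\le\frac23\kappa$ and $\eta\le\frac23\kappa v/K\le\frac23\kappa$.

In case (B) the last inequality in (3.9) follows from $|M|\le1$. In case (A), the Schwarz–Pick lemma places $m(z)$ in the closed disc with real diameter $[m_-,m_+]$, where $m_\pm=(a\pm s)/(1\pm as)$. Here $m_+\le1$ and
$$a-m_-=\frac{s(1-a^2)}{1-as}\le\frac{2\varepsilon s}{1-s}=\kappa\le1.$$
So $2m-a$ lies in a disc with a real diameter contained in $[a-2,2-a]$. Consequently
$$|M|\le|2m-a|+|\mu-a|\le1+\varepsilon+\tfrac23\kappa=K-\tfrac13\kappa,$$
and (3.9) is proved.

From (3.9) we get $2|M|+\eta\le2K$, and therefore
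$$\begin{aligned}|w-M|^2-|M|^2&=|w-a|^2-a^2-2\operatorname{Re}\big(\bar w(M-a)\big)\\&>K^2-a^2-2|w||M-a|\\&\ge2K\eta\ge\eta(2|M|+\eta).\end{aligned}$$
Thus $|w-M|>|M|+\eta$. The identity
$$w(2m-w)-aM=-(w-a)(w-M)+w(\mu-a)$$
now yields
$$|w(2m-w)-aM|>K(|M|+\eta)-K\eta=K|M|.$$
Since $K>a$, this excludes $w=2m$, so $F'(z)\ne0$. If $M=0$, then $N(z)=0\in\Omega$. Otherwise $|2/N(z)-a|>K$ by (3.4), and again $N(z)\in\Omega$. ∎

**LEMMA 3.3.** *The derivative $F'$ has no zeros in $\Delta_r$, and $N(\Delta_r)\subset\Omega$.*

*Proof.* The first assertion holds because $r<1$. Let $0<|z|<r$, so that $|w|>2+\tau$ and $|z|/\alpha<\tau$. We have $|M|\le1$, by Lemma 2.4 in case (A) and by (3.5) in case (B). We may assume that $M\ne0$.

Put $p=1-|\mu|\ge0$ and $q=1-|M|\in[0,1)$. By (3.4) and (3.3),
$$\Big|\frac2{N(z)}-a\Big|>\frac{(1+\tau+p)(1+\tau+q)}{1-q}-|\mu-a|\ge1+\kappa+S,$$
where
$$S=(1+\tau)p+(1+\tau)(2+\tau)q-|\mu-a|.$$
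It remains to show that $S\ge\varepsilon$.

*Case* (A). Let $D(\sigma)=1-|m(\sigma z)|$. Then $p\ge2\int_0^1\sigma D(\sigma)\,d\sigma$, and $D(\sigma)\ge\varepsilon\chi(\sigma\tau)$ by (3.7). The condition $\kappa\le1$ is equivalent to $2\tau/(1-\tau)\le1+\tau$, so the first integrand below is nonnegative. Using (3.6), then the lower bound for $D$, and then Jensen's inequality for the convex function $\chi$, we obtain
$$\begin{aligned}(1+\tau)p-|\mu-a|&\ge2\int_0^1\sigma\Big(1+\tau-\frac{2\sigma\tau}{1-\sigma\tau}\Big)D(\sigma)\,d\sigma\\&\ge2\varepsilon\int_0^1\sigma\big((2+\tau)\chi(\sigma\tau)-1\big)\,d\sigma\\&\ge\varepsilon\big((2+\tau)\chi(2\tau/3)-1\big).\end{aligned}$$
By Lemma 2.4, $|M|\le1$ in $\Delta_{5\alpha/8}$. Applying (3.7) in that disc gives $q\ge\varepsilon\chi(8\tau/5)$. Hence $S\ge\varepsilon(G(\tau)-1)$, where
$$G(\tau)=(2+\tau)\chi(2\tau/3)+(1+\tau)(2+\tau)\chi(8\tau/5).$$
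Both terms decrease on $[0,5/12]$, since their logarithmic derivatives are at most $\frac12-\frac43$ and $\frac32-\frac{16}5$, respectively. Therefore
$$G(\tau)\ge G\Big(\frac5{12}\Big)=\frac{29}{12}\Big(\frac{13}{23}+\frac{17}{60}\Big)>2,$$
and $S\ge\varepsilon$.

*Case* (B). Now let $D(\sigma)=1-|h(\sigma z)|$. Again $D(\sigma)\ge\varepsilon\chi(\sigma\tau)$. By (3.5),
$$p\ge2\int_0^1(1-\sigma)D(\sigma)\,d\sigma,\qquad q\ge2\int_0^1\sigma D(\sigma)\,d\sigma.$$
By (3.6) and $1-\sigma\le1-\sigma\tau$,
$$|\mu-a|\le2\int_0^1(1-\sigma)\frac{2\sigma\tau}{1-\sigma\tau}D(\sigma)\,d\sigma\le2\tau q.$$
It follows that
$$S\ge p+(1+\tau)q\ge2\int_0^1(1+\sigma\tau)D(\sigma)\,d\sigma\ge2\varepsilon\int_0^1(1-\sigma\tau)\,d\sigma=(2-\tau)\varepsilon\ge\varepsilon.\qquad∎$$

*Proof of Theorem 3.1.* By Lemmas 3.2 and 3.3, the iterates exist and $x_n\in\Omega$ for $n\ge1$. The holomorphic maps
$$\zeta\circ N:\Delta_r\to\Delta_1,\qquad \zeta\circ N\circ\zeta^{-1}:\Delta_1\to\Delta_1$$
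vanish to order at least two at $0$. The Schwarz lemma gives
$$|\zeta(x_1)|\le(|x_0|/r)^2,\qquad|\zeta(x_{n+1})|\le|\zeta(x_n)|^2\quad(n\ge1).$$
Together with (3.8), this proves (3.2).

For optimality, let $r<t<\min\{\alpha,1\}$. Then $t^2/(2(1-t))>\alpha$, so for some $c\in(0,1)$,
$$y:=-\frac{ct^2}{2(1-ct)}<-\alpha.$$
This point is the Newton image of $t$ for the function $z-cz^2/2$. Choose disjoint closed discs $B_1$ and $B_2$, the first centered at $0$ with radius greater than $\alpha$, the second centered at $y$. By Runge's theorem there are polynomials $Q_k$ converging uniformly to $z-cz^2/2$ on $B_1$ and to $z-y$ on $B_2$. After subtracting affine functions that tend to zero, we may assume that $Q_k(0)=0$ and $Q_k'(0)=1$. For large $k$ we have $|Q_k''|\le1$ in $\Delta_\alpha$, which gives (H1) and (H2).

Let $B$ be a closed disc centered at $y$ and contained in the interior of $B_2$. The Newton maps of $Q_k$ tend to $y$ at the point $t$, and uniformly on a neighborhood of $B$. For large $k$ they send $t$ into $B$ and are contractions of $B$ into itself. The sequence starting at $t$ then converges to a zero of $Q_k$ in $B$. ∎

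## 4. Applications

**EXAMPLE 4.1.** Proposition 2.5 fails over the reals for every $L>L_0$. For $t>0$ define
$$A(s)=\min\{L_0|s|,\ L\max\{t-|s|,0\}-L_0t\},\qquad F(x)=x+\int_0^xA(s)\,ds.$$
The function $A$ is even and $L$-Lipschitz, and $|A(s)|\le L_0|s|$. So $F$ is odd and satisfies (H1) and (H2) on $\mathbb R$, with constants $L$ and $L_0$.

We have $F'(t)=1-L_0t$ and $F(t)=t+cL_0t^2$. Here $c>-1/2$ depends only on $L/L_0$, and $c\to1/2$ as $L/L_0\to\infty$. For
$$t=\frac1{(2+c)L_0}<\frac2{3L_0}$$
we get $F(t)=2tF'(t)$, so $\{t,-t\}$ is a Newton cycle.

As $L/L_0\to\infty$, this point $t$ tends to $2/(5L_0)$, and the radius of [4] tends to zero. The radius (2.7), and the radius (3.1) in case (A), do not depend on $L$. For instance, $L_0=1$, $L=3$ and $\alpha=4$ give the following values.

| Result | Spaces | Radius |
|---|---|---|
| [10], [14] | Banach spaces | $0.222\ldots$ |
| [4] | Banach spaces | $0.4$ |
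| Proposition 2.5 | complex Banach spaces | $0.666\ldots$ (optimal) |
| Theorem 3.1 | $\mathbb C$ | $0.898\ldots$ (optimal) |

**EXAMPLE 4.2.** Take $F(z)=e^z-1$, as in [4, Example 3.5], and use linear majorants only. The constants $L_0=e-1$ and $L=e$ are valid on the complex unit disc. The radius of [4] is $0.3249\ldots$, and computing $L$ on the restricted domain $U(0,1/L_0)$ raises it to $0.382\ldots$. Proposition 2.5 gives $0.3879\ldots$ with no value of $L$. With $\alpha=\ln3$ and $L_0=2/\ln3$, Theorem 3.1 gives $(\sqrt2-1)\ln3=0.455\ldots$.

**EXAMPLE 4.3.** The majorants of [4, Example 3.2] are
$$\omega_0(t)=(1-\gamma_0t)^{-2}-1,\qquad\omega(t)=(1-\gamma t)^{-2}-1,\qquad 0<\gamma_0\le\gamma\le1/\alpha.$$
They satisfy (P), so $\varrho$ is optimal for every such pair.

If $\gamma_0=\gamma=1/\alpha$, then $\omega\in\mathcal A$, so $E_2(t)=\gamma t^2/(1-\gamma t)^2$ and
$$\varrho=\frac{5-\sqrt{17}}{4\gamma}=\frac{0.2192\ldots}{\gamma}.$$
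This is the known radius (see [15]), attained here by a holomorphic cycle. In particular, the larger value $(5-\sqrt{13})/(6\gamma)$ quoted in [4] does not follow from (H1) and (H2).

Little is lost if (H1) is omitted. For $1/3\le\gamma_0\alpha\le1$, apply (2.6) with $t=0.208/\gamma_0$ and $s=8t/5$. It gives
$$E_0(t)+E_2(t)/t\le\omega_0(t)+\tfrac5{16}\omega_0(s)<0.99.$$
Thus (H2) alone guarantees $\varrho>0.208/\gamma_0$.

**REMARK 4.4.** Theorem 3.1 does not extend as stated to Euclidean $\mathbb C^2$. The map
$$F(z_1,z_2)=\big(z_1-z_1^2/2,\ z_2+z_1z_2/\sqrt2\big)$$
has $F'(0)=I$ and $\|F''\|\le1$ everywhere. Let $t=0.783\ldots$ solve $t^2=2\sqrt2\,(1-t)$. Then $N(t,0)=(-\sqrt2,0)$, where $F'$ is singular. But (3.1) with $L_0=1$ and $\alpha=2$ equals $0.828\ldots$.

We have not determined the exact radius in complex Hilbert spaces of dimension at least two, nor in $\mathbb C$ when $L>L_0$ and $L_0\alpha<2$. Theorem 2.1 gives a lower bound in both cases.
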